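\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\spark}{spark}
\DeclareMathOperator{\codim}{codim}

\begin{document}
\title{Efficient Recovery up to Half the Exact Spark for Binary Measurement Matrices from Finite Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incidence matrices between the flats of a Euclidean or projective geometry over $\F$ are studied as measurement matrices for compressed sensing. Xia, Liu, Jiang and Zheng proved that their spark is at least about $2q^t$, where $t$ is determined by the dimension of the flats indexing the rows, and asked whether this guarantee carries over to $\ell_1$-minimization. We give the spark $\sigma$ exactly for both geometries, both orientations of the matrix and all parameters. It is about $2q^{t(t+1)/2}$. For the type-II Euclidean matrices it equals $q^t\prod_{i=0}^{t-1}(1+q^i)$, which is smaller than the projective value. We then show that this limit is reached efficiently: a polynomial-time majority-voting algorithm recovers every signal with fewer than $\sigma/2$ nonzero entries, and no algorithm can do better. Plain $\ell_1$-minimization recovers every signal of sparsity at most $(1-1/q)\sigma/2$, and it reaches the full limit for several infinite families. Linear programming reaches the full limit for nonnegative signals. In particular, the question above has a positive answer.
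\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing, a signal $x\in\mathbb{R}^n$ is to be found from $y=\Phi x$, where $\Phi$ has $m<n$ rows. Write $\|x\|_0$ for the number of nonzero entries of $x$, and call $x$ \emph{$k$-sparse} if $\|x\|_0\le k$. The \emph{spark} \cite{de} of $\Phi$ is
\[
\spark(\Phi)=\min\{\|w\|_0:\ \Phi w=0,\ w\ne0\}.
\]
The measurements distinguish all $k$-sparse signals exactly when $k<\spark(\Phi)/2$. This criterion does not provide an efficient algorithm. The usual efficient method is \emph{$\ell_1$-minimization},
\begin{equation}\label{bp}
\min\|z\|_1\quad\text{s.t.}\quad\Phi z=y,
\end{equation}
and for a general matrix it can fail far below half the spark.

Xia, Liu, Jiang and Zheng \cite{xljz} proposed the incidence matrices between $\mu_1$-flats and $\mu_2$-flats of $EG(r,q)$ or $PG(r,q)$, $0\le\mu_1<\mu_2<r$, as \emph{class-I} measurement matrices. The less numerous flats index the rows. The matrix has \emph{type I} if these are the $\mu_2$-flats, and \emph{type II} if they are the $\mu_1$-flats. Put
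\begin{equation}\label{deft}
t=\begin{cases}r-\mu_2&\text{for type I},\\ \mu_1+1&\text{for type II},\end{cases}
\end{equation}
and
\[
[j]_q=\frac{q^j-1}{q-1},\qquad P_s=\prod_{i=0}^{s}(1+q^i).
\]
Their main result on these matrices \cite[Theorems 2 and 3]{xljz} is
\begin{equation}\label{old}
\spark(\Phi)\ge\begin{cases}2q[t]_q&\text{for type II in }EG(r,q),\\ 2[t+1]_q&\text{otherwise}.\end{cases}
\end{equation}
They ask in their conclusion whether these bounds extend to (\ref{bp}).

Liu and Xia \cite{lx} showed that (\ref{bp}) succeeds for $k<\gamma/\lambda$ if $\Phi$ is binary with column weight $\gamma$ and column inner products at most $\lambda$. Lotfi and Vidyasagar made this guarantee robust to noise \cite{lv}, and gave a majority-based algorithm whose guarantee also rests on column overlaps \cite{lv2}. For class-I matrices $2\gamma/\lambda$ is at most the right side of (\ref{old}), so these results stop at sparsity $O(q^t)$.

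In design theory, null vectors of the projective matrices are called null designs of subspaces. Cho \cite{cho} proved that their minimum support is $P_t$ when $\mu_2=\mu_1+1$, and conjectured the same value in general; see also \cite{cho2,kmp,kro2}. Krotov \cite{kro} proved this for vectors with entries $0,\pm1$. For points and lines of a Euclidean geometry, where $t=1$, minimum supports were described by Goryainov and Panasenko \cite{gp}. These papers do not consider recovery algorithms.

Define
\begin{equation}\label{sigma}
\sigma=\begin{cases}q^tP_{t-1}&\text{for type II in }EG(r,q),\\ P_t&\text{otherwise}.\end{cases}
\end{equation}
We prove three results, each for every class-I matrix and every prime power $q$.
\begin{itemize}
\item \emph{The exact spark, including the Euclidean matrices.} We have $\spark(\Phi)=\sigma$, and every nonzero null vector has at least $\sigma/2$ entries of each sign (Theorem~\ref{thm:spark}).
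\item \emph{Nearly optimal $\ell_1$-minimization.} Program (\ref{bp}) recovers all signals of sparsity at most $(1-1/q)\sigma/2$, and is stable for approximately sparse ones (Theorem~\ref{thm:l1}). This raises the order of the guarantee from $q^t$ to $q^{t(t+1)/2}$.
\item \emph{Optimal recovery in polynomial time.} A deterministic algorithm recovers all signals of sparsity below $\sigma/2$ (Theorem~\ref{thm:alg}).
\end{itemize}

Several ingredients come from earlier work. The projective value $P_t$ and the vectors attaining it are those of \cite{cho,kmp,kro}. We need the projective lower bound for real vectors and for each sign separately, and we prove it in a form that can be turned into an algorithm. Grouping the columns by their distance from a fixed column is the weight-distribution method of \cite{kmp}, and is close to Cho's argument. Certifying $\ell_1$-recovery one coordinate at a time follows \cite{jn,lx}. The algorithm uses the ideas of multistep majority logic \cite{reed}, reliability weights \cite{forney}, and voting for unknown syndromes \cite{fr}.

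Section~\ref{sec:geom} describes what the measurements reveal about a signal. Section~\ref{sec:spark} treats the spark and $\ell_1$-minimization, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:end} states what remains open. One polynomial estimate is proved in the Appendix.

\section{Finite Geometry Matrices and Their Moments}\label{sec:geom}

\subsection{Moments and Links}
Let $V$ be a $v$-dimensional space over $\F$, and let $\Gr(V,a)$ be the set of its $a$-dimensional subspaces. For $x:\Gr(V,a)\to\mathbb{R}$ and subspaces $T,W$, put
\[
x^{\uparrow}(T)=\sum_{K\supseteq T}x(K),\qquad x^{\downarrow}(W)=\sum_{K\subseteq W}x(K).
\]
Let $\Pol_s$ be the span of all products of at most $s$ of the functions $K\mapsto\one[p\in K]$, $p\in V$, the empty product being $1$. The \emph{$s$-moments} of $x$ are the numbers $\langle\varphi,x\rangle$ with $\varphi\in\Pol_s$. If they all vanish, $x$ is \emph{$s$-null}. The following facts are standard.

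\begin{Lemma}\label{lem:mom}
(a) $\Pol_s$ is spanned by the functions $\one[T\subseteq K]$ with $\dim T\le s$. It is also spanned by the functions $\one[K\subseteq W]$ with $\codim W\le s$.

(b) If $s\le a$, the subspaces $T$ of dimension $s$ suffice. If $s\le v-a$, the subspaces $W$ of codimension $s$ suffice.

(c) If $s\ge\min(a,v-a)$, then $\Pol_s$ contains every function.
\end{Lemma}
\begin{IEEEproof}
The first description restates the definition. For a hyperplane $G$,
\[
\sum_{p\in G}\one[p\in K]=q^{a-1}+(q^a-q^{a-1})\,\one[K\subseteq G],
\]
so $\one[K\subseteq G]\in\Pol_1$. The same identity in the dual space expresses $\one[p\in K]$ through constants and the functions $\one[K\subseteq G]$. Taking products proves (a). If $\dim T<s\le a$, the sum of $\one[T'\subseteq K]$ over all $s$-dimensional $T'\supset T$ is a positive multiple of $\one[T\subseteq K]$. This and its dual give (b). For (c), take $T$ or $W$ of dimension $a$.
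\end{IEEEproof}

For $p\ne0$, let $x_p$ be the restriction of $x$ to the subspaces containing $p$, viewed as a vector on $\Gr(V/\langle p\rangle,a-1)$. For a hyperplane $G$, let $x^G$ be the restriction of $x$ to $\Gr(G,a)$. We call these vectors the \emph{links} of $x$. By Lemma~\ref{lem:mom}(a), every $(s-1)$-moment of a link is an $s$-moment of $x$. In particular, links of an $s$-null vector are $(s-1)$-null.

\subsection{The Class-I Matrices}
Write $\binom{v}{a}_q$ for the Gaussian coefficient. The $\mu$-flats of $PG(r,q)$ are the $\binom{r+1}{\mu+1}_q$ subspaces of dimension $\mu+1$ in $\F^{r+1}$. Those of $EG(r,q)$ are the $q^{r-\mu}\binom{r}{\mu}_q$ cosets of $\mu$-dimensional subspaces of $\F^r$. They correspond to the projective flats not contained in a fixed hyperplane at infinity. Comparing the counts shows that type I means $\mu_1+\mu_2\ge r$. Type II means $\mu_1+\mu_2\le r-2$ in $PG(r,q)$, and $\mu_1+\mu_2\le r-1$ in $EG(r,q)$. We group the four families into two cases.

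\emph{Case P: both projective types, and Euclidean type I.} Take $v=r+1$, with $a=\mu_1+1$ for type I and $a=\mu_2+1$ for type II. Then
\[
1\le t<\min(a,v-a).
\]
A Euclidean type-I signal is extended by zero to the flats at infinity. Its sum over any $\mu_2$-flat at infinity is then known to be zero. By Lemma~\ref{lem:mom}(b), in all three families knowing $\Phi x$ is equivalent to knowing the $t$-moments of $x$.

\emph{Case E: Euclidean type II.} The columns are the $a$-flats of $EG(r,q)$, where $a=\mu_2$ and
\[
1\le t\le\min(a,r-a).
\]
For each point $p\in\F^r$, define the link $x_p(K)=x(p+K)$ on $\Gr(\F^r,a)$. The entry of $\Phi x$ at the flat $p+T$ is $x_p^{\uparrow}(T)$, and $\dim T=t-1$. Hence knowing $\Phi x$ is equivalent to knowing the $(t-1)$-moments of all links $x_p$.

\subsection{Parallel Flats in Euclidean Geometry}
In Case E, let $x^{\downarrow}(Y)$ be the sum of $x$ over the $a$-flats contained in a flat $Y$. Let $\bar x$ be the extension of $x$ by zero to $\Gr(\F^{r+1},a+1)$.

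\begin{Lemma}\label{lem:par}
In Case E the following hold.

(a) If $Y,Y'$ are parallel flats of codimension $t$, then $x^{\downarrow}(Y)-x^{\downarrow}(Y')$ is a linear function of $\Phi x$.

(b) The $t$-moments of $\bar x$ are linear functions of the numbers $x^{\downarrow}(Y)$ with $\codim Y=t$.
\end{Lemma}
\begin{IEEEproof}
Let $Y\neq Y'$. They are parallel hyperplanes in a flat $W$ of codimension $t-1$. An $a$-flat $F\subseteq W$ either lies in one hyperplane of this parallel class, or meets each of them in $q^{a-1}$ points. Therefore
\begin{align*}
&q^a\bigl(x^{\downarrow}(Y)-x^{\downarrow}(Y')\bigr)\\
&\quad=\sum_{F\subseteq W}x(F)\bigl(|F\cap Y|-|F\cap Y'|\bigr)\\
&\quad=\sum_{p\in Y}x_p^{\downarrow}(W-p)-\sum_{p\in Y'}x_p^{\downarrow}(W-p).
\end{align*}
Each term in the last line is a $(t-1)$-moment of a link, which proves (a). Part (b) follows from Lemma~\ref{lem:mom}(b), because $t\le r-a$ and $\bar x^{\downarrow}$ vanishes on subspaces at infinity.
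\end{IEEEproof}

\section{Spark and Nullspace Analysis}\label{sec:spark}

\subsection{A Bound on the Entries of a Null Vector}
For $s\ge1$, define
\[
L_s=\prod_{i=1}^s(q^i+1)+\prod_{i=1}^s(q^i-1),\qquad \Lambda_s=L_s/M,
\]
where $M=1$ for $q\ge3$ and $M=21/20$ for $q=2$. By Gauss's identity \cite[Ch.~2]{andrews},
\[
\frac{2L_s}{P_s}-1>\prod_{i\ge1}\frac{1-q^{-i}}{1+q^{-i}}=1+2\sum_{j\ge1}(-1)^jq^{-j^2}.
\]
The right side exceeds $1-2/q$, and for $q=2$ it exceeds $0.12$. Consequently, for all $q$,
\begin{equation}\label{lam}
\Lambda_s>(1-1/q)P_s>P_{s-1}.
\end{equation}

\begin{Lemma}\label{lem:inf}
(a) Let $w$ be $s$-null with $s\ge1$, or let $\Phi w=0$ in Case E and put $s=t$. Then $\|w\|_1\ge\Lambda_s\|w\|_\infty$.

(b) If $w$ is $s$-null on $\Gr(V,a)$, $s\ge 0$, and $\min(a,v-a)=s+1$, then $\|w\|_1\ge P_s\|w\|_\infty$.
\end{Lemma}
\begin{IEEEproof}
Fix a column $K_0$ and put
\[
\zeta(K)=q^{-a}|K\cap K_0|=q^{-a}\sum_{p\in K_0}\one[p\in K].
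\]
Then $\zeta(K_0)=1$, and every other value of $\zeta$ is $0$ or $q^{-d}$ with $d\ge1$.

We have $\langle\zeta^j,w\rangle=0$ for $0\le j\le s$. For an $s$-null vector this holds by definition. In Case E, pairing $w$ with a product of $j\ge1$ point indicators gives a $(j-1)$-moment of a link, and $1=q^{-a}\sum_{p\in\F^r}\one[p\in K]$ handles $j=0$. In particular the entries of $w$ sum to zero, so
\begin{equation}\label{range}
|\langle\psi,w\rangle|\le\tfrac12C\|w\|_1\quad\text{if }0\le\psi\le C.
\end{equation}
We use the $q$-binomial theorem
\begin{equation}\label{qbin}
\sum_{d=0}^{l}q^{d(d-1)/2}\binom{l}{d}_q u^d=\prod_{i=0}^{l-1}(1+q^iu).
\end{equation}
Let $\varepsilon_d=1$ if $d\equiv s\pmod 2$, and $\varepsilon_d=0$ otherwise.

(a) Let $f$ be the polynomial of degree at most $s$ with
\begin{equation}\label{interp}
f(0)=0,\qquad f(q^{-d})=\varepsilon_d\quad(1\le d\le s).
\end{equation}
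The Appendix shows that $0\le f(q^{-e})\le M$ for all integers $e>s$. Put $c_d=q^{d(d+1)/2}\binom{s}{d}_q$. Taking $l=s$ and $u=-q^{1-j}$ in (\ref{qbin}) gives $\sum_d(-1)^dc_dq^{-jd}=0$ for $1\le j\le s$. Since $f(0)=0$, it follows that $\sum_{d=0}^s(-1)^dc_df(q^{-d})=0$. Hence
\[
\varepsilon_0-f(1)=\sum_{d=0}^s(-1)^dc_d\varepsilon_d=(-1)^sL_s/2,
\]
where the last step uses (\ref{qbin}) at $u=\pm q$.

Define $\psi(K_0)=\varepsilon_0$, and $\psi(K)=f(\zeta(K))$ for $K\ne K_0$. Then $0\le\psi\le M$. As $f(\zeta)$ is orthogonal to $w$,
\[
|\langle\psi,w\rangle|=|\varepsilon_0-f(1)|\,|w(K_0)|=\tfrac12L_s|w(K_0)|.
\]
Now apply (\ref{range}).

(b) Here $\zeta$ takes only the values $q^{-d}$ with $0\le d\le s+1$. Choose instead $f$ of degree at most $s$ with $f(q^{-d})=\varepsilon_d$ for $1\le d\le s+1$, and put $c_d=q^{d(d-1)/2}\binom{s+1}{d}_q$. Identity (\ref{qbin}) with $l=s+1$ and $u=-q^{-j}$, $0\le j\le s$, gives $\sum_{d=0}^{s+1}(-1)^dc_df(q^{-d})=0$. With $u=\pm1$ we obtain $|\varepsilon_0-f(1)|=P_s/2$. Conclude as in (a), now with $0\le\psi\le1$.
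\end{IEEEproof}

We recall how such a bound yields recovery \cite[Theorem 1]{lx}. Suppose $\|w\|_1\ge\Lambda\|w\|_\infty$ on the nullspace of a matrix, and let $|S|\le k<\Lambda/2$. If $\hat x$ solves (\ref{bp}) for the signal $x$, then $w=\hat x-x$ satisfies $\|w\|_1\le2\|w_S\|_1+2\|x_{S^c}\|_1$ and $\|w_S\|_1\le k\|w\|_1/\Lambda$. Thus
\begin{equation}\label{stable}
\|\hat x-x\|_1\le\frac{2}{1-2k/\Lambda}\,\|x_{S^c}\|_1 .
\end{equation}

\subsection{Exact Spark of the Class-I Matrices}
The next identity is used both for the spark and for the algorithm. Fix a subspace $Y\subset V$ of codimension $s+1$. There are $[s+1]_q$ hyperplanes $G\supseteq Y$. There are also $[s+1]_q$ subspaces $W\supset Y$ with $\dim W/Y=1$; denote their set by $\mathcal W$. The sets $W\setminus Y$, $W\in\mathcal W$, partition $V\setminus Y$. Put
\[
\alpha=\frac{q^{s+1-a}}{q^{s+1}-1},\quad \beta=\frac1{[s+1]_q},\quad Q=q^a-q^{a-1},
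\]
so that
\begin{equation}\label{total}
(\alpha Q+\beta)[s+1]_q=q^s+1.
\end{equation}
If $K+Y=W\in\mathcal W$, then $K$ has exactly $Q$ vectors in $W\setminus Y$. Moreover,
\begin{equation}\label{layer}
\sum_{K:\,K+Y=W}x(K)=x^{\downarrow}(W)-x^{\downarrow}(Y).
\end{equation}

\begin{Lemma}\label{lem:count}
Every vector $x$ on $\Gr(V,a)$ satisfies
\[
\|x\|_0=\alpha\sum_{p\in V\setminus Y}\|x_p\|_0+\beta\sum_{G\supseteq Y}\|x^G\|_0 .
\]
\end{Lemma}
\begin{IEEEproof}
Let $K$ be in the support, and let $d=\dim((K+Y)/Y)$. Then $K$ has $q^a-q^{a-d}$ vectors outside $Y$ and lies in $[s+1-d]_q$ hyperplanes through $Y$. Its contribution to the right side is
\[
\frac{q^{s+1}-q^{s+1-d}}{q^{s+1}-1}+\frac{q^{s+1-d}-1}{q^{s+1}-1}=1.
\]
\end{IEEEproof}

\begin{Lemma}\label{lem:sign}
A nonzero $s$-null vector $w$ has at least $P_s/2$ positive entries and at least $P_s/2$ negative entries.
\end{Lemma}
\begin{IEEEproof}
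It suffices to count positive entries. We use induction on $s$, for all $V$ and $a$ at once. The case $s=0$ is clear, so let $s\ge1$.

If $w$ is $(s+1)$-null, Lemma~\ref{lem:inf} and (\ref{lam}) show that the number of positive entries is at least
\[
\frac{\|w\|_1}{2\|w\|_\infty}\ge\frac{\Lambda_{s+1}}2>\frac{P_s}2.
\]

Otherwise $w^{\downarrow}(Y)\ne0$ for some $Y$ of codimension $s+1$. Then $w^G\ne0$ for every hyperplane $G\supseteq Y$. For $W\in\mathcal W$ we have $w^{\downarrow}(W)=0$, so by (\ref{layer}) some $K$ in the support has $K+Y=W$. Thus $w_p\ne0$ for at least $Q$ vectors $p\in W\setminus Y$. By induction, each of these nonzero links has at least $P_{s-1}/2$ positive entries. Lemma~\ref{lem:count}, applied to the positive part of $w$, and (\ref{total}) give at least $(q^s+1)P_{s-1}/2=P_s/2$ positive entries.
\end{IEEEproof}

\begin{Theorem}\label{thm:spark}
Let $\Phi$ be a class-I matrix and let $\sigma$ be given by (\ref{sigma}). Then
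\[
\spark(\Phi)=\sigma,
\]
and every nonzero null vector of $\Phi$ has at least $\sigma/2$ entries of each sign.
\end{Theorem}
\begin{IEEEproof}
\emph{Lower bound.} Case P is Lemma~\ref{lem:sign}. In Case E, let $\Phi w=0$ and $w\ne0$. If $w^{\downarrow}(Y)=0$ for all flats $Y$ of codimension $t$, then $\bar w$ is $t$-null by Lemma~\ref{lem:par}(b). It therefore has at least $P_t/2>\sigma/2$ entries of each sign.

Otherwise, by Lemma~\ref{lem:par}(a), $w^{\downarrow}$ is nonzero on all $q^t$ translates of some such $Y$. The support then contains $q^t$ pairwise disjoint flats, so $w_p\ne0$ for at least $q^{t+a}$ points $p$. Each of these links is $(t-1)$-null and has at least $P_{t-1}/2$ entries of each sign. A flat occurs in exactly $q^a$ links. Hence $w$ has at least $q^tP_{t-1}/2$ entries of each sign.

\emph{Upper bound.} We start from the known projective construction \cite{kro}. Let $E$ be a $(2s+2)$-dimensional space with a hyperbolic quadratic form. It has $P_s$ totally singular subspaces of dimension $s+1$. They fall into two classes, and each totally singular $s$-dimensional subspace lies in exactly one member of each class \cite[Sec.~9.4]{bcn}. Giving the classes the values $+1$ and $-1$ defines an $s$-null vector $g$.

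If $s<a<v-s$, embed $R\oplus E$ in $V$, where $\dim R=a-s-1$. Give $R\oplus K$ the value $g(K)$, and all other subspaces the value zero. A subspace $T$ lies in $R\oplus K$ exactly when it lies in $R\oplus E$ and its projection to $E$ lies in $K$. So we obtain an $s$-null vector on $\Gr(V,a)$ with $P_s$ nonzero entries. Taking $s=t$ settles both projective types.

For Euclidean type I the support must avoid the hyperplane at infinity. Choose a nonsingular $e\in E$. Every $K$ in the support of $g$ has $K^\perp=K$ and $e\notin K$, so $K\not\subseteq e^\perp$. We may therefore take as the hyperplane at infinity any hyperplane of $V$ that meets $E$ in $e^\perp$.

In Case E, choose $V'\subseteq\F^r$ of dimension $a+t$. The construction with $s=t-1$ gives a $(t-1)$-null vector $g'$ on $\Gr(V',a)$ with $P_{t-1}$ nonzero entries. Set $w(p+K)=g'(K)$ for $p\in V'$ and $K\subseteq V'$, and $w=0$ on all other flats. Each link of $w$ is zero or is $g'$ extended by zero, so $\Phi w=0$. Each $K$ has $q^t$ cosets in $V'$, so $\|w\|_0=q^tP_{t-1}$.
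\end{IEEEproof}

\begin{Remark}
The bound (\ref{old}) is exact only for $t=1$. For fixed dimensions and large $q$, we have $\sigma\sim2q^{t(t+1)/2}$ and $m\sim q^{t(r+1-t)}$. Since $r\ge2t$, in this regime no class-I family passes the square-root barrier $k=O(\sqrt m)$ discussed in \cite{xljz}. The order $\sqrt m$ is attained precisely in Case E with $r=2t$.
\end{Remark}

\subsection{Guarantees for $\ell_1$-Minimization}

\begin{Theorem}\label{thm:l1}
Let $\Phi$ be a class-I matrix.

(a) The estimate (\ref{stable}) holds with $\Lambda=\Lambda_t$. In particular, (\ref{bp}) recovers every $k$-sparse signal when $k<\Lambda_t/2$, and hence whenever
\[
k\le\Bigl(1-\frac1q\Bigr)\frac{\spark(\Phi)}2 .
\]

(b) The estimate (\ref{stable}) holds with $\Lambda=\sigma$ in Case P when $\min(a,v-a)=t+1$, which includes all matrices of Case P with $\mu_2=\mu_1+1$. It also holds with $\Lambda=\sigma$ in Case E when $\mu_1+\mu_2=r-1$. For these matrices, (\ref{bp}) recovers all $k$-sparse signals if and only if $k<\sigma/2$.

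(c) Every nonnegative $k$-sparse signal is the only nonnegative vector with its measurements if and only if $k<\sigma/2$.
\end{Theorem}
\begin{IEEEproof}
Part (a) follows from Lemma~\ref{lem:inf}(a), (\ref{lam}) and $\sigma\le P_t$.

In Case P, part (b) is Lemma~\ref{lem:inf}(b). In Case E the hypothesis says that $a=r-t$, so the flats of codimension $t$ are the columns themselves. By Lemma~\ref{lem:par}(a), a null vector $w$ is constant on parallel classes. Its link $w_0$ at the origin is $(t-1)$-null, and $\min(a,r-a)=t$. Lemma~\ref{lem:inf}(b) gives
\[
\|w\|_1=q^t\|w_0\|_1\ge q^tP_{t-1}\|w\|_\infty .
\]

For (c) we use the usual sign argument for nonnegative recovery; cf.\ \cite{dt}. If $x,z\ge0$ have equal measurements, then $x-z$ is a null vector whose positive entries lie in the support of $x$. By Theorem~\ref{thm:spark}, it is zero when $\|x\|_0<\sigma/2$.

Finally, the positive and negative parts of a sparsest null vector are distinct nonnegative signals of sparsity $\sigma/2$ with equal measurements. This proves necessity in (b) and (c).
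\end{IEEEproof}

\begin{Remark}
Both bounds in (\ref{old}) now extend to $\ell_1$-minimization. For $t\ge2$ we have $\Lambda_t/2>(1-1/q)P_t/2\ge[t+1]_q$. The last inequality reads $(q^4-1)/q\ge q^2+q+1$ for $t=2$, and its left side grows by a larger factor at each step in $t$. For $t=1$ the guarantee of \cite{lx} already suffices, since $\gamma/\lambda>q$ in Case P and $\gamma/\lambda=q$ in Case E.
\end{Remark}

\section{Recovery up to Half the Spark}\label{sec:alg}
By (\ref{lam}), $\ell_1$-minimization would recover every signal of sparsity below $P_s/2$ if its $(s+1)$-moments were available. We obtain these from the $s$-moments by decoding the links and letting the results vote. Some links may be too dense to be decoded correctly, so the votes carry weights.

\subsection{Weighted Votes}
Let $\xi$ and $e$ be real numbers, both unknown to the algorithm. A pair $(\hat\xi,\omega)$ with $\omega\ge0$ is a \emph{vote for $\xi$ at excess $e$} if
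\[
e\ge-\omega,\qquad\text{and}\qquad e\ge\omega\ \text{ whenever }\hat\xi\ne\xi .
\]
In our application, $e$ is a count of nonzero entries minus a threshold. A vote at negative excess has $\hat\xi=\xi$. A vote remains valid if $e$ is increased, if $e$ and $\omega$ are multiplied by the same positive number, or if the same function is applied to $\xi$ and $\hat\xi$.

\begin{Lemma}\label{lem:vote}
Let $(\hat\xi_i,\omega_i)$ be a finite nonempty family of votes.

(a) (Majority.) Suppose they are votes for the same $\xi$ at excesses $e_i$. Put
\[
B(c)=\sum_{\hat\xi_i=c}\omega_i-\sum_{\hat\xi_i\ne c}\omega_i ,
\]
let $\hat\xi$ be one of the $\hat\xi_i$ maximizing $B$, and let $\omega=\max(0,B(\hat\xi))$. Then $(\hat\xi,\omega)$ is a vote for $\xi$ at excess $\sum_ie_i$.

(b) (Sum.) Suppose they are votes for numbers $\xi_i$ at the same excess $e$. Then $(\sum_i\hat\xi_i,\min_i\omega_i)$ is a vote for $\sum_i\xi_i$ at excess $e$.
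\end{Lemma}
\begin{IEEEproof}
(a) The value $\hat\xi$ maximizes $B$ over all real numbers. By definition,
\[
\sum_ie_i\ge-B(\xi)\ge-B(\hat\xi)\ge-\omega.
\]
If $\xi\ne\hat\xi$, then $B(\xi)+B(\hat\xi)\le0$ and $B(\xi)\le B(\hat\xi)$. Hence $-B(\xi)\ge|B(\hat\xi)|\ge\omega$.

(b) We have $e\ge-\omega_i$ for every $i$. If the sum is wrong, then some $\hat\xi_j\neq\xi_j$, and $e\ge\omega_j\ge\min_i\omega_i$.
\end{IEEEproof}

Neither rule needs the values of the excesses.

\subsection{The Recovery Algorithm}

\begin{Theorem}\label{thm:alg}
There is a deterministic algorithm which, given a class-I matrix $\Phi$ with its labelling by flats and $y=\Phi x$ with
\[
\|x\|_0<\spark(\Phi)/2,
\]
outputs $x$. For rational $y$, its running time is polynomial in $n$ and the bit length of $y$. The polynomial does not depend on $q,r,\mu_1,\mu_2$.
\end{Theorem}
\begin{IEEEproof}
We construct procedures $D_s$ for $s\ge0$. The input of $D_s$ consists of the $s$-moments of an arbitrary vector on $\Gr(V,a)$, listed on a spanning set from Lemma~\ref{lem:mom}. The output is the vector with these moments and fewer than $P_s/2$ nonzero entries, or ``failure'' if none exists. By Lemma~\ref{lem:sign} there is at most one such vector.

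Each procedure ends by checking the sparsity and the moments of its candidate. So it is enough to produce the candidate $x$ when the input comes from a vector with $\|x\|_0<P_s/2$. For $s=0$ the candidate is zero. If $s\ge\min(a,v-a)$, the entries of $x$ are among its moments. Assume now that $1\le s<\min(a,v-a)$, and put $h=P_{s-1}/2$.

\emph{Step 1: decode the links.} Run $D_{s-1}$ on every link $u$ of $x$. If it returns $\hat u$, put $\omega_u=h-\|\hat u\|_0$. If it fails, put $\hat u=0$ and $\omega_u=0$. For every linear functional $\theta$,
\begin{equation}\label{linkvote}
(\theta(\hat u),\omega_u)\text{ is a vote for }\theta(u)\text{ at excess }\|u\|_0-h.
\end{equation}
Indeed, failure implies $\|u\|_0\ge h$. If $u$ is returned, the excess equals $-\omega_u$. If $\hat u\ne u$ is returned, Lemma~\ref{lem:sign} gives $\|u\|_0+\|\hat u\|_0\ge2h$, so the excess is at least $\omega_u$.

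\emph{Step 2: find the $(s+1)$-moments.} Fix $Y$ of codimension $s+1$, and use the notation of Lemma~\ref{lem:count}. For $W\in\mathcal W$, set
\[
e_W=\sum_{p\in W\setminus Y}\|x_p\|_0-Qh .
\]
Let $K+Y=W$. By (\ref{linkvote}), each of the $Q$ links $x_p$ with $p\in K\setminus Y$ gives a vote for $x(K)$. Their majority is a vote for $x(K)$ at an excess not larger than $e_W$, and hence at excess $e_W$. Apply the sum rule over all these $K$. Since $x^{\downarrow}(W)$ is a known $s$-moment, (\ref{layer}) turns the result into a vote for $x^{\downarrow}(Y)$ at excess $e_W$.

By (\ref{linkvote}), each hyperplane $G\supseteq Y$ also gives a vote for $x^{\downarrow}(Y)$, at excess $e_G=\|x^G\|_0-h$.

Multiply the weights of the votes from $\mathcal W$ by $\alpha$, multiply those from the hyperplanes by $\beta$, and take the majority of all of them. By Lemma~\ref{lem:count} and (\ref{total}), the resulting excess is
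\[
\alpha\sum_{W}e_W+\beta\sum_Ge_G=\|x\|_0-(q^s+1)h<0 .
\]
So the majority value equals $x^{\downarrow}(Y)$. Doing this for every $Y$ yields all $(s+1)$-moments of $x$.

\emph{Step 3: solve a linear program.} Minimize $\|z\|_1$ over all $z$ with these $(s+1)$-moments. Since $\|x\|_0<P_s/2<\Lambda_{s+1}/2$, Lemma~\ref{lem:inf}(a) and (\ref{stable}) show that $x$ is the only minimizer. This completes $D_s$.

In Case P the algorithm is $D_t$.

In Case E, put $h=P_{t-1}/2$ and run $D_{t-1}$ on each link $x_p$, $p\in\F^r$. This gives the votes (\ref{linkvote}). Let $Y'$ be a flat of codimension $t$. For every $a$-flat $F\subseteq Y'$, take the majority of the $q^a$ votes for $x(F)$ supplied by the points of $F$. The sum rule over these $F$ then gives a vote for $x^{\downarrow}(Y')$ at excess
\[
\sum_{p\in Y'}\|x_p\|_0-q^ah .
\]
Now fix $Y$ of codimension $t$. By Lemma~\ref{lem:par}(a), the vote for each of its $q^t$ translates $Y'$ can be shifted by a known amount into a vote for $x^{\downarrow}(Y)$. Their majority has excess
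\[
\sum_{p\in\F^r}\|x_p\|_0-q^{a+t}h=q^a\bigl(\|x\|_0-\sigma/2\bigr)<0,
\]
so it is correct. Lemma~\ref{lem:par}(b) now supplies the $t$-moments of $\bar x$. As $\|\bar x\|_0<\sigma/2<P_t/2$, one call of $D_t$ returns $\bar x$.

\emph{Running time.} Consider an initial call of $D_s$ on $\Gr(V,a)$. Put $b=\min(a,v-a)$ and $N=|\Gr(V,a)|$, so that
\[
N\ge q^{a(v-a)}\ge q^{bv/2}.
\]
In all our initial calls $s\le b$ and $b\ge1$. Also $N\le2n$, because fewer than half of the projective flats of a given dimension lie at infinity.

The recursion has depth at most $b$, and each call makes at most $2q^v$ further calls. Hence there are at most $2(2q^v)^b\le2N^4$ calls. Each involves at most $N$ columns. The other subspaces it uses have dimension or codimension at most $b$, and there are at most $2q^{bv}\le2N^2$ of these. A call consists of linear algebra, polynomially many votes, and one linear program with coefficients $0,\pm1$. Case E needs $q^r+1\le n+1$ initial calls and polynomially many additional votes.

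The input of every call consists of true moments of the original signal, each a sum of a subset of its entries. The nonzero entries of $x$ form the unique solution of a binary linear system with right side $y$, so they have polynomial bit length. The same reasoning applies to every returned $\hat u$. Thus all numbers have polynomial bit length, and polynomial-time linear programming gives the claim.
\end{IEEEproof}

Table~\ref{tab} compares the guarantees.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Guarantees for the Class-I Matrices, with $t$ as in (\ref{deft})}\label{tab}
\begin{tabular}{|l|c|c|c|c|}
\hline
matrix&spark bound in \cite{xljz}&exact spark&$\ell_1$-minimization&polynomial-time recovery\\
\hline\hline
type I ($EG$, $PG$), type II ($PG$)&$2[t+1]_q$&$P_t$&$k<\Lambda_t/2$&$k<P_t/2$\\
\hline
\quad the same with $\mu_2=\mu_1+1$&$2[t+1]_q$&$P_t$&$k<P_t/2$&$k<P_t/2$\\
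\hline
type II ($EG$)&$2q[t]_q$&$q^tP_{t-1}$&$k<\Lambda_t/2$&$k<q^tP_{t-1}/2$\\
\hline
\quad the same with $\mu_1+\mu_2=r-1$&$2q[t]_q$&$q^tP_{t-1}$&$k<q^tP_{t-1}/2$&$k<q^tP_{t-1}/2$\\
\hline
\end{tabular}
\end{table*}

\begin{Example}
Lines and planes of $EG(5,4)$ give a type-II matrix of size $87296\times371008$ with $t=2$. The results of \cite{xljz,lx} give spark at least $40$ and recovery for $k\le19$. The spark is in fact $160$. Since $\Lambda_2=130$, $\ell_1$-minimization succeeds for $k\le64$. The voting algorithm succeeds for $k\le79$.
\end{Example}

\begin{Example}
For $\mu_1=2$ and $\mu_2=3$ in $PG(7,3)$ we have $t=3$. The guarantee of \cite{lx} for $\ell_1$-minimization is $k\le39$. By Theorem~\ref{thm:l1}(b), its exact range is $k\le1119$.
\end{Example}

\section{Conclusions and Discussions}\label{sec:end}
For every class-I finite geometry matrix, the largest sparsity at which all signals can be recovered is $\sigma/2-1$, and a polynomial-time algorithm attains it. Plain $\ell_1$-minimization comes within a factor $1-1/q$ of the limit $\sigma/2$.

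Two questions remain open. First, for $t\ge2$ and outside the families of Theorem~\ref{thm:l1}(b), we have not decided whether $\ell_1$-minimization itself reaches the limit for signals of both signs. Second, Theorem~\ref{thm:alg} assumes exact measurements of an exactly sparse signal, whereas the stability estimate (\ref{stable}) is proved only in the ranges of Theorem~\ref{thm:l1}. A version of the voting algorithm that tolerates noise would be useful.

\appendix
We show that the polynomial $f$ of (\ref{interp}) satisfies $0\le f(q^{-e})\le M$ for every integer $e>s$. By Lagrange interpolation, $f=\sum_{d=1}^s\varepsilon_d\ell_d$, where
\[
\ell_d(z)=q^dz\prod_{1\le i\le s,\ i\ne d}\frac{z-q^{-i}}{q^{-d}-q^{-i}} .
\]
Put $j=s-d$ and $g=e-s\ge1$. At $z=q^{-e}$ exactly the $j$ factors with $i>d$ are negative. Only even $j$ occur in $f$, so $f(q^{-e})\ge0$.

Let $\pi(l)=\prod_{i=1}^l(1-q^{-i})$. Then
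\begin{align*}
|\ell_d(q^{-e})|
&=q^{d-e}\prod_{i=1}^{d-1}\frac{1-q^{i-e}}{1-q^{i-d}}\prod_{i=d+1}^{s}\frac{1-q^{i-e}}{q^{i-d}-1}\\
&=\frac{\pi(e-1)/\pi(d-1)}{(q^{g+j}-1)\,\pi(g-1)\prod_{i=1}^{j}(q^i-1)} .
\end{align*}
The numerator is at most $1$. When $g$ increases by one, $(q^{g+j}-1)\pi(g-1)$ is multiplied by at least $q(1-q^{-g})\ge1$. So the denominator is smallest at $g=1$, and
\[
f(q^{-e})\le\sum_{j=0,2,4,\dots}\ \prod_{i=1}^{j+1}\frac1{q^i-1}.
\]
For $q=2$ the first two terms are $1$ and $1/21$, and each later term is at most $1/465$ times the one before. The sum is therefore less than $21/20$. For $q\ge3$ each term is at most half of its value at $q=2$, so the sum is less than $1$.

\begin{thebibliography}{99}
\bibitem{xljz} S.-T. Xia, X.-J. Liu, Y. Jiang, and H.-T. Zheng, ``Deterministic constructions of binary measurement matrices from finite geometry,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015; arXiv:1301.5952.
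\bibitem{de} D. L. Donoho and M. Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 100, 2003.
\bibitem{lx} X.-J. Liu and S.-T. Xia, ``Reconstruction guarantee analysis of binary measurement matrices based on girth,'' in \emph{Proc. IEEE ISIT}, 2013; arXiv:1301.4926.
\bibitem{lv} M. Lotfi and M. Vidyasagar, ``Compressed sensing using binary matrices of nearly optimal dimensions,'' arXiv:1808.03001.
\bibitem{lv2} M. Lotfi and M. Vidyasagar, ``A fast noniterative algorithm for compressive sensing using binary measurement matrices,'' arXiv:1708.03608.
\bibitem{cho} S. Cho, ``Minimal null designs of subspace lattice over finite fields,'' \emph{Linear Algebra Appl.}, vol. 282, pp. 199--220, 1998.
\bibitem{cho2} S. Cho, ``On the support size of null designs of finite ranked posets,'' \emph{Combinatorica}, vol. 19, pp. 589--595, 1999.
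\bibitem{kmp} D. S. Krotov, I. Yu. Mogilnykh, and V. N. Potapov, ``To the theory of $q$-ary Steiner and other-type trades,'' \emph{Discrete Math.}, vol. 339, 2016; arXiv:1412.3792.
\bibitem{kro2} D. S. Krotov, ``On minimal subspace $Z_p$-null designs,'' arXiv:2012.00037.
\bibitem{kro} D. S. Krotov, ``The minimum volume of subspace trades,'' \emph{Discrete Math.}, vol. 340, pp. 2723--2731, 2017; arXiv:1512.02592.
\bibitem{gp} S. Goryainov and D. Panasenko, ``On eigenfunctions of the block graphs of geometric Steiner systems,'' arXiv:2310.10334.
\bibitem{jn} A. Juditsky and A. Nemirovski, ``On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization,'' arXiv:0809.2650.
\bibitem{reed} I. S. Reed, ``A class of multiple-error-correcting codes and the decoding scheme,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol. 4, 1954.
\bibitem{forney} G. D. Forney, Jr., ``Generalized minimum distance decoding,'' \emph{IEEE Trans. Inf. Theory}, vol. 12, 1966.
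\bibitem{fr} G.-L. Feng and T. R. N. Rao, ``Decoding algebraic-geometric codes up to the designed minimum distance,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, 1993.
\bibitem{andrews} G. E. Andrews, \emph{The Theory of Partitions}. Addison-Wesley, 1976.
\bibitem{bcn} A. E. Brouwer, A. M. Cohen, and A. Neumaier, \emph{Distance-Regular Graphs}. Springer, 1989.
\bibitem{dt} D. L. Donoho and J. Tanner, ``Sparse nonnegative solution of underdetermined linear equations by linear programming,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 102, 2005.
\end{thebibliography}
\end{document}
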